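\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title[Damping injection can destroy asymptotic stability]{Damping injection can destroy asymptotic stability of monotone control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

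\begin{document}

\begin{abstract}
We construct a convex gradient system on an infinite-dimensional Hilbert space, with globally Lipschitz right-hand side and a single input, whose uncontrolled trajectories all converge to the origin at a common exponential rate, with constants depending on the initial state. Nevertheless, colocated negative output feedback of any positive gain, saturated or not, produces arbitrarily small trajectories that do not converge to the origin in norm. For separable spaces and convex input constraints with zero in their interior, we determine all bounded input operators for which such a loss of stability can occur. These are the nonzero operators whose range has infinite codimension. For linear systems, the operator must in addition fail to be Hilbert--Schmidt. In contrast, local exponential detectability with a uniform constant guarantees global stabilization.
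\end{abstract}

\maketitle

\section{Introduction}
\noindent Damping injection is the basic stabilization method of passivity-based control. The output is fed back with a negative sign, so that the controller can only withdraw energy from the plant. It is therefore natural to expect that a plant which loses all of its energy on its own continues to do so in closed loop. This work examines that expectation for systems
\begin{equation}\label{eq:sys}
 \dot x(t)=-M(x(t))+Bu(t),\qquad y(t)=B^*x(t),
\end{equation}
where $M$ is maximal monotone on a separable Hilbert space $X$, $M(0)=0$, and $B$ is linear and bounded.

Preuster, Gernandt and Schaller \cite{PGS} stabilize \eqref{eq:sys} by the feedback $u=P_F(-y)$, where $P_F$ projects onto a closed convex set with $0\in\operatorname{int}F$. Their theorem needs no compactness. Its hypothesis is that the \emph{closed loop} has the vanishing output vanishing state (VOVS) property, meaning that $y(t)\to0$ implies $x(t)\to0$. They derive this from exponential detectability of the \emph{open loop} when $M$ is linear, and pose the nonlinear case as an open problem \cite[Sec.~3.2]{PGS}. They also show that the weaker notion of detectability, which only concerns identically vanishing outputs, holds in open loop if and only if it holds in closed loop. This suggests that their hypothesis might be moved to the open loop. The relations between VOVS and other detectability notions are studied in \cite{CMW1,CMW2}.

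For linear plants, several results support this expectation. Colocated feedback yields weak stability under a controllability condition \cite{Benchimol}, and strong stability if, in addition, the imaginary spectrum is countable \cite{BattyVu,CurtainWeiss}. Strong stability of the linear closed loop carries over to a class of monotone feedback laws \cite{HastirPaunonen}. Chorfi and Ouzahra \cite[Rems.~1 and~5]{ChorfiOuzahra} show that it does not depend on the positive gain, and that damping preserves exponential stability. The closest negative result known to us is due to Chill, Paunonen, Seifert, Stahn and Tomilov \cite{CPSST}, who observe that additional damping can worsen a polynomial decay rate. In their example, stability is retained.

We show that convergence itself can be lost, and we determine exactly when. For constraint sets as above and arbitrary positive gains, the results are the following.
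\begin{itemize}
\item If $B\neq0$ and $\ran B$ has infinite codimension, there is a convex function $\Phi$ with globally Lipschitz gradient such that, for $M=\nabla\Phi$, every open-loop trajectory satisfies
\begin{equation}\label{eq:pointwise}
 \|x(t)\|\le C(x_0)\,e^{-\alpha t}
\end{equation}
with a common $\alpha>0$, while the origin is not even locally attractive in closed loop (Theorem~\ref{thm:main}). This covers every nonzero scalar input on an infinite-dimensional space.
\item The VOVS property passes from the open to the closed loop for all $M$ if and only if $B=0$ or $\ran B$ has finite codimension. It does so for all linear $M$ if and only if $B$ is Hilbert--Schmidt or $\ran B$ has finite codimension. The same conditions characterize the preservation of asymptotic stability (Theorem~\ref{thm:class}).
\item Local exponential detectability with a uniform constant implies global asymptotic stability of the closed loop (Corollary~\ref{cor:exp}).
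\end{itemize}
Thus the question of \cite{PGS} has a positive answer when the exponential estimate is uniform in the initial state, and a negative one when it is only required trajectory by trajectory, as in \eqref{eq:pointwise}. For linear systems the two readings coincide by the uniform boundedness principle.

Convex gradient flows that converge weakly but not strongly go back to Baillon \cite{Baillon}. We borrow from Hundal \cite{Hundal}, see also \cite{MR}, the idea of following a chain of quarter circles with a speed of the form $e^{-c\theta^3}$. The new task is to make this motion depend on one scalar damping term, and to force \emph{every} trajectory to decay exponentially once that term is removed. The Hilbert--Schmidt threshold is an analogue of the contrast between the Kato--Rosenblum and Weyl--von Neumann--Kuroda theorems \cite[Ch.~X]{Kato}. Its positive half is close in spirit to the perturbation theory of stable contractions, see \cite{BT} for the finite-rank case. We give a direct proof.

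Section~\ref{sec:prelim} collects the required background. In Section~\ref{sec:main}, we construct the gradient system (Subsection~\ref{sub:main}), treat linear systems (Subsection~\ref{sub:lin}), and derive the classification and the detectability criterion (Subsection~\ref{sub:det}). Section~\ref{sec:ex} applies the classification to common input operators.

\section{Notations and preliminaries}\label{sec:prelim}
\noindent The spaces $X$ and $U$ are real separable Hilbert spaces, and $B\in L(U,X)$. We write $P_C$ for the projection onto a closed convex set $C$, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $s_\pm=\max\{\pm s,0\}$.

Codimension is meant algebraically. If $\ran B$ has finite codimension, then it is closed. If it has infinite codimension, then the spectral measure $E$ of $BB^*$ satisfies
\begin{equation}\label{eq:ess}
 \dim E([0,\varepsilon])X=\infty\qquad\text{for all }\varepsilon>0,
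\end{equation}
because $E((\varepsilon,\infty))X\subset\ran B$.

A monotone operator $M:X\supset D(M)\to X$ is maximal monotone if $I+M$ is onto. We use the following facts from \cite[Chs.~II, III]{Brezis}. The set $\overline{D(M)}$ is convex, and $-M$ generates a semigroup $(S(t))_{t\ge0}$ of nonexpansive maps on it. Trajectories starting in $D(M)$ are globally Lipschitz strong solutions. Mild solutions of $\dot x_i=-M(x_i)+f_i$ satisfy
\begin{equation}\label{eq:mild}
 \|x_1(t)-x_2(t)\|\le\|x_1(0)-x_2(0)\|+\int_0^t\|f_1(s)-f_2(s)\|\dd s.
\end{equation}
Adding a globally Lipschitz monotone map preserves maximal monotonicity.

The conjugate of a proper, lower semicontinuous, $1$-strongly convex function has a $1$-Lipschitz gradient, which is given by the unique maximizer in its definition \cite{BC}. In particular, for a closed convex set $C\ni0$, the function
\[
 h_C(x)\coloneqq\max_{p\in C}\big\{\langle p,x\rangle-\tfrac12\|p\|^2\big\}
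\]
is convex and nonnegative, and $\nabla h_C=P_C$. Finally, a nonnegative function $f$ with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:descent}
 \|\nabla f(x)\|^2\le 2Lf(x),
\end{equation}
as one sees by evaluating $f$ at $x-\nabla f(x)/L$.

\section{Loss of stability under damping injection}\label{sec:main}
\noindent From now on, $M$ is maximal monotone with $0\in D(M)$ and $M(0)=0$. A controlled equilibrium $(x^\star,u^\star)$ as in \cite{PGS} is reduced to this case by passing to $M(\cdot+x^\star)-Bu^\star$ and $F-u^\star$.

\begin{defn}
A pair $(F,k)$ is \emph{admissible} if $F\subset U$ is closed and convex, $0\in\operatorname{int}F$, and $k>0$. The \emph{open loop} is the semigroup $S$ generated by $-M$. The \emph{closed loop} is the semigroup $S_\cl$ generated by $-M_\cl$, where
\[
 M_\cl(x)=M(x)-BP_F(-kB^*x).
\]
Either loop is \emph{asymptotically stable} if all its trajectories in $\overline{D(M)}$ tend to zero in norm. It has the \emph{VOVS property} if this holds for all trajectories with $B^*x(t)\to0$.
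\end{defn}
The operator $M_\cl$ is maximal monotone and vanishes at zero. Hence the norm is nonincreasing in both loops, and Lyapunov stability is automatic. The choice $k=1$ gives the feedback of \cite{PGS}, and $F=U$ gives the unconstrained one.

\medskip
\textbf{Problem formulation.} Determine the operators $B$ for which the VOVS property, or even asymptotic stability, of the open loop guarantees asymptotic stability of the closed loop.
\medskip

We begin with two auxiliary results. The first uses the dissipation estimate of \cite{PGS}.

\begin{lem}\label{lem:output}
Let $(F,k)$ be admissible, $x_0\in\overline{D(M)}$ and $x(t)=S_\cl(t)x_0$. Then, for every $\tau>0$,
\[
 B^*x(t)\to0\qquad\text{and}\qquad\max_{0\le s\le\tau}\|S(s)x(t)-x(t+s)\|\to0\qquad\text{as }t\to\infty.
\]
In particular, the closed loop has the VOVS property if and only if it is asymptotically stable.
\end{lem}
\begin{proof}
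Let first $x_0\in D(M)$, and put $y=B^*x$ and $u=P_F(-ky)$. Since $0\in F$, we have $\langle u,-ky\rangle\ge\|u\|^2$, and so $\ddt\frac12\|x\|^2\le-\|u\|^2/k$. Thus $u$ is square integrable and globally Lipschitz, which gives $u(t)\to0$. For large $t$ we then have $u(t)\in\operatorname{int}F$, and hence $u(t)=-ky(t)$. Therefore $y(t)\to0$. This extends to $x_0\in\overline{D(M)}$ by nonexpansivity. The second limit follows from \eqref{eq:mild} and $\|u\|\le k\|y\|$.
\end{proof}

The second result turns an approximate trajectory with square integrable input and output into a closed-loop trajectory. It will be applied in both counterexamples.

\begin{lem}\label{lem:shadow}
Let $(F,k)$ be admissible, and let $r>0$ be so small that $F$ contains the closed ball of radius $k\|B\|r$ about zero. Let $v:[0,\infty)\to D(M)$ be locally Lipschitz with $\|v(t)\|=r$ for all $t$ and $B^*v\in L^2((0,\infty);U)$. Suppose that there are $w\in L^2((0,\infty);U)$ and $0\le\rho\in L^1(0,\infty)$ such that, for almost all $t$,
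\begin{equation}\label{eq:approx}
 \langle M(x)+\dot v(t)-Bw(t),\,x-v(t)\rangle\ge-\rho(t)\qquad\text{for all }x\in D(M).
\end{equation}
Then for every $\varepsilon>0$ there is $x_0\in D(M)$ with
\begin{equation}\label{eq:fail}
 \|x_0\|=r\qquad\text{and}\qquad\|S_\cl(t)x_0\|\ge r-\varepsilon\quad\text{for all }t\ge0.
\end{equation}
\end{lem}
\begin{proof}
Put $x(t)=S_\cl(t-t_0)v(t_0)$ and $e=x-v$ for $t\ge t_0$. Since $\|x(t)\|\le r$, the feedback equals $-kB^*x$. By \eqref{eq:approx},
\[
 \ddt\tfrac12\|e\|^2\le\rho-\langle w+kB^*v,B^*e\rangle-k\|B^*e\|^2\le\rho+\tfrac1{4k}\|w+kB^*v\|^2.
\]
The right-hand side is integrable and $e(t_0)=0$. Hence $\sup_{t\ge t_0}\|e(t)\|\le\varepsilon$ if $t_0$ is large.
\end{proof}

\subsection{Main result: A gradient system that loses asymptotic stability}\label{sub:main}
\noindent In this subsection, $B\neq0$ and $\ran B$ has infinite codimension. For $\theta\ge1$ and $n\in\N=\{1,2,\dots\}$, set
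\[
 \omega=\tfrac1{1200},\qquad a(\theta)=e^{-3\theta^3},\qquad d_n=2^{-n}a(n+1),\qquad d_n'=\tfrac12d_{n+1}^2.
\]
Note that $8^na(n)\le1$ and $d_{n+1}\le\min\{d_n,8^{-n}/3\}$.

Fix $b=Bu_0$ with $\|b\|^2=1/3$. By \eqref{eq:ess}, we can inductively choose orthonormal vectors $e_n\perp b$ with
\begin{equation}\label{eq:en}
 \|B^*e_n\|\le d_n.
\end{equation}
After discarding every other vector, their orthogonal complement is infinite-dimensional. It then has an orthonormal basis $(f_n)$ such that $b=\sum_n2^{-n}f_n$. We write
\[
 x=\sum_n(z_ne_n+g_nf_n),
\]
and $\|x\|_1$, $\|x\|_\infty$ refer to these coordinates.

The potential has two parts. The first consists of stages, where stage $n$ moves the state from $e_n$ to $e_{n+1}$. In doing so it raises $g_n$, which acts as a brake and switches the stage off. Negative values of the $g_n$ are penalized, so that a single force in the direction $-b$ can keep all brakes released. The second part of the potential makes the coordinates of high index decay exponentially when the brakes are left alone.

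For $\theta\in[n,n+1]$ and $\vartheta=\frac\pi2(\theta-n)$, let
\[
 \gamma(\theta)=\cos\vartheta\;e_n+\sin\vartheta\;e_{n+1},\qquad \tau_n(\theta)=-\sin\vartheta\;e_n+\cos\vartheta\;e_{n+1}.
\]
Define the compact convex sets
\begin{align*}
 C_n&=\operatorname{conv}\big(\{0\}\cup\{-a(\theta)(\tau_n(\theta)+4^nf_n):n\le\theta\le n+1\}\big),\\
 Q&=\{x\in X:\ |z_n|\le d_n\ \text{ and }\ -2^{-n}\le g_n\le d_n'\ \text{ for all }n\}.
\end{align*}
Every element of $C_n$ has the form
\begin{equation}\label{eq:Cn}
 \zeta-4^n\lambda f_n\qquad\text{with}\qquad\zeta\in\spn\{e_n,e_{n+1}\},\quad\|\zeta\|\le\lambda\le a(n).
\end{equation}
The first part of the potential is
\[
 G=\omega\Big(h_Q+\sum_{n}\varphi_n\Big),\qquad\text{where}\qquad\varphi_n(x)=h_{C_n}(x+8^{-n}f_n).
\]

\begin{lem}\label{lem:G}
The function $G$ is convex, vanishes at zero and is positive elsewhere. Its gradient is bounded and $3\omega$-Lipschitz. Moreover, if $\nabla\varphi_n(x)\neq0$, then
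\begin{equation}\label{eq:active}
 |z_n|+|z_{n+1}|+4^n(g_n)_->2^{-n}\qquad\text{and}\qquad G(x)\ge\omega d_n'.
\end{equation}
\end{lem}
\begin{proof}
For $p\in C_n$ as in \eqref{eq:Cn},
\[
 \langle p,x+8^{-n}f_n\rangle\le\lambda\big(|z_n|+|z_{n+1}|+4^n(g_n)_--2^{-n}\big).
\]
If the first inequality in \eqref{eq:active} fails, then $\varphi_n$ attains its minimum $0$ at $x$, and so $\nabla\varphi_n(x)=0$. If it holds, then one of $|z_n|$, $|z_{n+1}|$, $(g_n)_-$ exceeds $8^{-n}/3\ge d_{n+1}$. Testing the definition of $h_Q$ with the corresponding signed basis vector of length $d_{n+1}$ gives $h_Q(x)\ge\frac12d_{n+1}^2=d_n'$.

We have $\varphi_n(0)=0$ and $\|\nabla\varphi_n\|\le(1+4^n)a(n)$, which is summable. Hence $G$ is a well-defined convex $C^1$ function with bounded gradient. The function $\varphi_n$ depends only on the component of $x$ in $\spn\{e_n,e_{n+1},f_n\}$, and these spaces are mutually orthogonal for indices of equal parity. Thus $\sum_n\nabla\varphi_n$ is $2$-Lipschitz. Finally, $h_Q$ is a sum of functions of single coordinates, each of which is positive away from zero.
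\end{proof}

For the second part, define for $(s,x)\in\R\times X$
\begin{equation}\label{eq:H}
 H(s,x)=\max\Big\{\mu s+\langle p,x\rangle-2\kappa-\tfrac12\mu^2-\tfrac12\|p\|^2:\ 0\le\mu\le1,\ p\in X,\ \kappa\ge\max\{\mu^2,\|p\|_\infty\}\Big\}.
\end{equation}
At the maximum, $\kappa=\max\{\mu^2,\|p\|_\infty\}$. So $H$ is the conjugate of a $1$-strongly convex function of $(\mu,p)$. The maximizer $(\mu,p,\kappa)$ is therefore unique, and $\nabla H=(\mu,p)$ is $1$-Lipschitz. The function $H$ is convex, nonnegative, and nondecreasing in $s$.

\begin{lem}\label{lem:H}
For $s\ge0$ and $x\in X$, the following hold.
\begin{itemize}
\item[(i)] The vector $p$ is obtained by applying $P_{[-\kappa,\kappa]}$ to each coordinate of $x$.
\item[(ii)] $\min\{1,s/5\}^2\le\kappa\le\frac12(\mu s+\langle p,x\rangle)$.
\item[(iii)] $\frac12\|p\|^2\le H(s,x)\le s+\frac12\|p\|^2$.
\item[(iv)] If $\|x\|_1\le2$, then $H(s,x)\le s$.
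\end{itemize}
\end{lem}
\begin{proof}
Assertion (i) follows by maximizing over $p$ for fixed $(\mu,\kappa)$. If $\mu<1$, then $(\mu+\varepsilon,p,\kappa+2\mu\varepsilon+\varepsilon^2)$ is feasible for small $\varepsilon>0$, and optimality gives $s\le5\mu$. This proves the lower bound in (ii). The upper bound follows from $H\ge0$. The lower bound in (iii) follows from \eqref{eq:descent}. Since $(\mu,(1+\varepsilon)p,(1+\varepsilon)\kappa)$ is feasible for $\varepsilon>0$, we have $\langle p,x\rangle-2\kappa\le\|p\|^2$, which gives the upper bound. For (iv), use $\langle p,x\rangle\le\kappa\|x\|_1$.
\end{proof}

We now set
\begin{equation}\label{eq:Phi}
 \Phi(x)=G(x)+H(G(x),x),\qquad\text{so that}\qquad\nabla\Phi(x)=(1+\mu)\nabla G(x)+p,
\end{equation}
where $(\mu,p,\kappa)$ is the maximizer at $(G(x),x)$. The function $\Phi$ is convex, $\Phi\ge G$, and $\Phi(0)=0$. Its gradient is globally Lipschitz because $\mu$ and $\nabla G$ are bounded and Lipschitz in $x$, and $p$ is Lipschitz in $x$. We first analyze the open loop.

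\begin{prop}\label{prop:open}
Every solution of $\dot x=-\nabla\Phi(x)$ satisfies $\sup_{t\ge0}e^{\omega t/2}\|x(t)\|<\infty$.
\end{prop}
\begin{proof}
We regard $\Phi$, $G$, $H=\Phi-G$, $\mu$, $p$ and $\kappa$ as functions of time. Constants $c,C>0$ may depend on the trajectory, but not on $n$ or $t$.

\emph{Step 1: A dichotomy.} By \eqref{eq:descent}, $\|\nabla G\|^2\le6\omega G=G/200$. Together with \eqref{eq:Phi} and Lemma~\ref{lem:H}\,(iii), this yields
\begin{align*}
 -\dot\Phi&=\|\nabla\Phi\|^2\ge\tfrac12\|p\|^2-4\|\nabla G\|^2\ge H-2G=\Phi-3G,\\
 \dot G&\ge-2\|\nabla G\|^2-\|\nabla G\|\,\|p\|\ge-\tfrac1{100}G-\tfrac1{10}\sqrt{GH}\ge-\tfrac1{16}\Phi.
\end{align*}
Hence $W=12G-\Phi$ satisfies $\dot W\ge-W/4$.

Suppose that $W\le0$ for all times. Then $\dot\Phi\le-\frac34\Phi$, and \eqref{eq:descent} gives $\|\dot x(t)\|\le Ce^{-3t/8}$. So $x(t)$ converges at this rate to a zero of $\Phi$, that is, to the origin, and we are done.

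Otherwise, we restart the trajectory at a time when $W$ is positive, and may assume $W(0)>0$. Then $12G\ge W\ge W(0)e^{-t/4}$. By Lemma~\ref{lem:H}\,(ii), there is a constant $c>0$, fixed for the rest of the proof, such that
\begin{equation}\label{eq:kappa}
 \kappa(t)\ge ce^{-t/2}\qquad\text{for all }t\ge0.
\end{equation}

\emph{Step 2: The brakes limit the total effect of each stage.} Let $x_0=x(0)$. Convexity and Lemma~\ref{lem:H}\,(ii) give
\begin{equation}\label{eq:energy}
 -\ddt\tfrac12\|x\|^2=\langle\nabla\Phi(x),x\rangle\ge\max\big\{\Phi,\ (1+\mu)G+\langle p,x\rangle\big\}\ge\max\{\Phi,2\kappa\}.
\end{equation}
As $\Phi$ is nonincreasing in time, it follows that
\[
 \Phi(x(t))\le\frac{\|x_0\|^2}{2t}\qquad\text{and}\qquad\int_0^\infty\kappa\dd t\le\frac{\|x_0\|^2}4.
\]
Using \eqref{eq:Cn}, write
\[
 (1+\mu)\omega\nabla\varphi_n(x(t))=\zeta_n(t)-4^n\lambda_n(t)f_n,\qquad\|\zeta_n\|\le\lambda_n\le a(n),
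\]
and put $\zeta_0=0$, $\lambda_0=0$. In coordinates, the flow reads
\begin{equation}\label{eq:coord}
\begin{aligned}
 \dot z_n&=-(1+\mu)\omega P_{[-d_n,d_n]}(z_n)-P_{[-\kappa,\kappa]}(z_n)-\langle\zeta_{n-1}+\zeta_n,e_n\rangle,\\
 \dot g_n&=-(1+\mu)\omega P_{[-2^{-n},d_n']}(g_n)-P_{[-\kappa,\kappa]}(g_n)+4^n\lambda_n.
\end{aligned}
\end{equation}
By the second inequality in \eqref{eq:active}, $\lambda_n(t)=0$ for $t>t_n\coloneqq\|x_0\|^2/(2\omega d_n')$. Integrating $4^n\lambda_n\le\dot g_n+2\omega d_n'+\kappa$ over $[0,t_n]$, we obtain
\begin{equation}\label{eq:Lambda}
 4^n\int_0^\infty\lambda_n\dd t\le2\|x_0\|+\tfrac54\|x_0\|^2.
\end{equation}

\emph{Step 3: Coordinates of high index decay exponentially.} By \eqref{eq:coord}, each of the pairs
\[
 (\xi,f)=(|z_n|,\ \lambda_{n-1}+\lambda_n),\qquad(|g_n|,\ 4^n\lambda_n),\qquad((g_n)_-,\ 0)
\]
satisfies $\dot\xi\le-\min\{\xi,\kappa\}+f$ almost everywhere. If $\xi(0)\le\varepsilon\le c$, then
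\begin{equation}\label{eq:scalar}
 \xi(t)\le\varepsilon e^{-t/2}+\int_0^t\big(f(s)-\tfrac\varepsilon2e^{-s/2}\big)_+\dd s.
\end{equation}
Indeed, wherever $\xi-\varepsilon e^{-t/2}$ is positive, \eqref{eq:kappa} shows that its derivative is at most $f-\frac\varepsilon2e^{-t/2}$.

We apply \eqref{eq:scalar} twice. The coordinates of $x_0$ tend to zero, so for large $n$ we may take $\varepsilon=c$. With \eqref{eq:Lambda}, this gives
\[
 |z_n|+|z_{n+1}|+4^n(g_n)_-\le(2+4^n)ce^{-t/2}+C4^{-n}.
\]
Since $e^3>8$, the right-hand side is at most $2^{-n}$ if $n$ is large and $t\ge6n$. By \eqref{eq:active}, $\lambda_n(t)=0$ for these $n$ and $t$. Hence $\lambda_n(t)\le a(n)e^{3n}e^{-t/2}$ for all $t\ge0$ and all large $n$.

Consequently, there is $N$ such that for $n>N$ each of the above pairs satisfies $f(t)\le2^{-n-1}e^{-t/2}$ and $\xi(0)+2^{-n}\le c$. Now \eqref{eq:scalar} with $\varepsilon=\xi(0)+2^{-n}$ yields $\xi(t)\le(\xi(0)+2^{-n})e^{-t/2}$. If $\Pi$ is the orthogonal projection onto $\spn\{e_n,f_n:n\le N\}$, summing squares gives
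\[
 \|(I-\Pi)x(t)\|\le Ce^{-t/2}.
\]

\emph{Step 4: The remaining coordinates.} Since $h_Q(x(t))\to0$, every coordinate tends to zero. For large $t$ we therefore have $\Pi x(t)\in Q$, and so $h_Q(x)\ge\frac12\|\Pi x\|^2$. By \eqref{eq:energy} and Step~3,
\[
 \ddt\|x\|^2\le-\omega\|\Pi x\|^2\le-\omega\|x\|^2+Ce^{-t}
\]
for large $t$. As $\omega<1$, this implies $\|x(t)\|^2\le Ce^{-\omega t}$.
\end{proof}

We are now ready for the main result.

\begin{thm}\label{thm:main}
Let $B\neq0$ have a range of infinite codimension. There are $\alpha>0$ and a convex function $\Phi:X\to[0,\infty)$ with $\Phi(0)=0$ and globally Lipschitz gradient such that $M=\nabla\Phi$ has the following properties.
\begin{itemize}
\item[(i)] For every $x_0\in X$, we have $\sup_{t\ge0}e^{\alpha t}\|S(t)x_0\|<\infty$.
\item[(ii)] For every admissible pair $(F,k)$, every sufficiently small $r>0$ and every $\varepsilon>0$, there is an initial state satisfying \eqref{eq:fail}.
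\end{itemize}
In particular, the open loop is asymptotically stable, and no admissible closed loop has the VOVS property.
\end{thm}
\begin{proof}
Take $\Phi$ from \eqref{eq:Phi}. Proposition~\ref{prop:open} gives (i) with $\alpha=\omega/2$. For (ii), we construct the data of Lemma~\ref{lem:shadow} for every $r\in(0,1]$. Let
\[
 \tfrac\pi2r\dot\theta=\omega a(\theta),\qquad\theta(0)=1.
\]
Then $\theta(t)\to\infty$, and $\mathrm dt$ is a constant multiple of $\mathrm d\theta/a(\theta)$. With $n=\lfloor\theta(t)\rfloor$, put
\[
 v(t)=r\gamma(\theta),\qquad w(t)=-\omega8^na(\theta)u_0.
\]
Since $\sum_n64^na(n)<\infty$, the function $w$ is square integrable. So is $B^*v$, because $\|B^*v\|\le2d_n\le2^{1-n}a(\theta)$ by \eqref{eq:en}.

Consider the orthogonal vectors
\[
 q=-a(\theta)(\tau_n(\theta)+4^nf_n)\in C_n,\qquad q'=-8^na(\theta)\sum_{m\neq n}2^{-m}f_m\in Q.
\]
As $\dot v=\omega a(\theta)\tau_n(\theta)$ almost everywhere, we have $\omega(q+q')=-\dot v+Bw$, and this vector is orthogonal to $v$. Testing the definitions of $\varphi_n$ and $h_Q$ with $q$ and $q'$ gives, for all $x\in X$,
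\[
 \Phi(x)\ge G(x)\ge\langle-\dot v+Bw,x-v\rangle-\rho_1,\qquad\rho_1\coloneqq\omega a(\theta)\big(2^{-n}+64^na(\theta)\big).
\]
The function $\rho_1$ is integrable in time. By convexity, $\langle\nabla\Phi(x),x-v\rangle\ge\Phi(x)-\Phi(v)$. Thus \eqref{eq:approx} holds with $\rho=\rho_1+\Phi(v)$.

It remains to show that $\Phi(v)$ is integrable. Since $\|v\|_1\le\sqrt2$, Lemma~\ref{lem:H}\,(iv) gives $\Phi(v)\le2G(v)$. Moreover, $h_Q(v)\le2d_n\le2^{1-n}a(\theta)$. For $m\in\N$ and $\sigma\in[m,m+1]$, we claim that
\[
 -\langle\tau_m(\sigma),\gamma(\theta)\rangle\le2(\sigma-\theta)_+.
\]
For $\theta\le\sigma$, this follows from $\tau_m(\sigma)\perp\gamma(\sigma)$ and the Lipschitz constant $\pi/2$ of $\gamma$. For $\sigma\le\theta\le m+1$, the inner product equals $\sin(\frac\pi2(\theta-\sigma))\ge0$. For $\theta\ge m+1$, it is nonnegative because $\gamma(\theta)$ has nonnegative coordinates and no $e_m$-component. Next, for $\sigma\ge\theta\ge1$,
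\[
 (\sigma-\theta)a(\sigma)\le a(\theta)(\sigma-\theta)e^{-9\theta^2(\sigma-\theta)}\le a(\theta)\theta^{-2}e^{-(\sigma-\theta)}.
\]
Bounding $h_{C_m}$ by the support function of $C_m$, we conclude that
\[
 \sum_m\varphi_m(v)\le2\sum_{m\ge n}\ \max_{m\le\sigma\le m+1}(\sigma-\theta)_+\,a(\sigma)\le6\,a(\theta)\theta^{-2}.
\]
Hence $\int_0^\infty\Phi(v)\dd t$ is bounded by a multiple of $\int_1^\infty(2^{-\lfloor\theta\rfloor}+\theta^{-2})\dd\theta<\infty$, and Lemma~\ref{lem:shadow} applies.
\end{proof}

\subsection{Linear systems and the Hilbert--Schmidt threshold}\label{sub:lin}
\noindent We now let $M=A$ be linear. In this case a scalar input cannot cause a loss of stability, and neither can any Hilbert--Schmidt input operator.

We use the decomposition of Sz.-Nagy, Foia\c{s} and Foguel, see \cite{Benchimol}: for a strongly continuous contraction semigroup on a Hilbert space, the space is the orthogonal sum of two reducing subspaces, such that the semigroup is unitary on the first and tends weakly to zero on the second.

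\begin{prop}\label{prop:HS}
Let $A$ be linear and maximal monotone, and let $B$ be Hilbert--Schmidt. If the open loop has the VOVS property, then the closed loop is asymptotically stable for every admissible pair.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:output}, the constraint is eventually inactive along every closed-loop trajectory. So we may assume $F=U$ and, after scaling $B$, that $k=1$. We complexify all spaces, and $S_\cl$ is generated by $-A_\cl=-(A+BB^*)$.

Split the unitary part of $S$ into its absolutely continuous and singular spectral parts. The former tends weakly to zero by the Riemann--Lebesgue lemma. This gives a reducing decomposition $X=X_0\oplus X_s$, where $S$ tends weakly to zero on $X_0$ and is unitary with singular spectral measures on $X_s$. Since $B^*$ is compact, the VOVS property shows that $S(t)x\to0$ in norm for $x\in X_0$.

\emph{Step 1: The open-loop resolvent.} Write $s=\varepsilon+i\nu$ with $\varepsilon>0$. By Plancherel's theorem,
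\begin{equation}\label{eq:planch}
 \int_\R\varepsilon\|(s+A)^{-1}x\|^2\dd\nu=2\pi\varepsilon\int_0^\infty e^{-2\varepsilon t}\|S(t)x\|^2\dd t.
\end{equation}
This quantity is at most $\pi\|x\|^2$ and tends to $\pi\lim_{t\to\infty}\|S(t)x\|^2$ as $\varepsilon\to0$. The same holds for $A_\cl$ and $S_\cl$. The function
\[
 K_\varepsilon(\nu)=\varepsilon\|(s+A)^{-1}B\|_{\HS}^2
\]
is the sum of contributions from $X_0$ and $X_s$. The first tends to zero in $L^1(\R)$, by \eqref{eq:planch} and dominated convergence over an orthonormal basis of $U$. The second is the Poisson integral of a finite singular measure, and tends to zero almost everywhere by Fatou's theorem. Thus $K_\varepsilon\to0$ in measure on bounded intervals.

\emph{Step 2: The closed loop is stable on $\ran B$.} For $u\in U$, let $x=(s+A_\cl)^{-1}Bu$ and $y=B^*x$. Then $(s+A)x=B(u-y)$, and monotonicity gives
\[
 0\le\varepsilon\|x\|^2\le\operatorname{Re}\langle u-y,y\rangle\le\tfrac14\|u\|^2.
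\]
In particular, $\|u-y\|\le\|u\|$. Therefore
\[
 \varepsilon\|(s+A_\cl)^{-1}Bu\|^2\le\min\{\tfrac14,K_\varepsilon(\nu)\}\|u\|^2,
\]
and the integral of the left-hand side over any bounded interval tends to zero. For $x\in D(A)$, the identity $s(s+A_\cl)^{-1}x=x-(s+A_\cl)^{-1}A_\cl x$ yields
\[
 \int_{|\nu|>R}\varepsilon\|(s+A_\cl)^{-1}x\|^2\dd\nu\le\frac{4\varepsilon\|x\|^2}R+\frac{2\pi\|A_\cl x\|^2}{R^2}.
\]
By density and the bound following \eqref{eq:planch}, these tails tend to zero as $R\to\infty$, uniformly in $\varepsilon\le1$, for every $x\in X$. Applying \eqref{eq:planch} to the closed loop, we obtain $S_\cl(t)Bu\to0$.

\emph{Step 3: Conclusion.} The subspace $Y=\{x:S_\cl(t)x\to0\}$ is closed, invariant under $S_\cl$, and contains $\ran B$. Hence
\begin{equation}\label{eq:modY}
 S(t)x-S_\cl(t)x=\int_0^tS_\cl(t-\sigma)BB^*S(\sigma)x\dd\sigma\in Y\qquad\text{for all }x\in X.
\end{equation}
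It follows that $\lim_{\sigma\to\infty}\|S_\cl(\sigma)x\|\le\|S(t)x\|$ for every $t$, and so $X_0\subset Y$. If $x\in Y\cap X_s$, then $S(t)S(t)^*x=x\in Y$. By \eqref{eq:modY}, $S_\cl(t)S(t)^*x\in Y$, and thus $S(t)^*x\in Y$. Consequently, $Y=X_0\oplus(Y\cap X_s)$ is invariant under $S(t)^*$. So $Y^\perp$ is an $S$-invariant subspace of $X_s\cap\ker B^*$. On it, $S$ is isometric and has zero output. The VOVS property forces $Y^\perp=\{0\}$.
\end{proof}

The next result shows that no weaker summability condition suffices. The example is a transport line with a sequence of damped resonators attached to it. Together, the resonators absorb every frequency. A square integrable input can hold them at rest, and a wave then passes all of them.

\begin{prop}\label{prop:lin}
Suppose that $B$ is not Hilbert--Schmidt and that $\ran B$ has infinite codimension. Then there is a linear maximal monotone operator $A$ whose open loop is asymptotically stable and which satisfies assertion {\rm(ii)} of Theorem~\ref{thm:main}.
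\end{prop}
\begin{proof}
\emph{Step 1: Coordinates.} There are an orthonormal family $\{e_n,f_j:n,j\in\N\}$ in $X$, pairwise orthogonal vectors $u_j\in U$, and a nonincreasing positive sequence $(s_j)$ such that
\[
 \sum_n\|B^*e_n\|^2<\infty,\qquad Bu_j=f_j,\qquad\|u_j\|\le1/s_j,\qquad\sum_js_j^2=\infty.
\]
If $B$ is compact, take for $(e_n)$ the singular vectors of a square summable subsequence of the nonzero singular values, and for $(f_j)$ the remaining ones. Otherwise, $E((\delta,\infty))X$ is infinite-dimensional for some $\delta>0$. Let $R$ be the inverse of $BB^*$ on this space. Choose in it unit vectors $f_j$ orthogonal to $f_i$ and $Rf_i$ for $i<j$, and put $u_j=B^*Rf_j$ and $s_j=\sqrt\delta$. The $e_n$ are chosen in $E([0,\delta])X$ by \eqref{eq:ess}.

Identify $\spn\{f_{2j-1},f_{2j}\}$ with $\C$, and the closed span of the $e_n$ with $L^2((0,\infty);\C)$. As a real Hilbert space,
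\[
 X=L^2((0,\infty);\C)\oplus\ell^2(\N;\C)\oplus X_1.
\]
The operator $B^*$ is Hilbert--Schmidt on the first summand. With $\beta_j=s_{2j}$, we have $\sum_j\beta_j^2=\infty$. Every finitely supported $\eta$ in the second summand has a preimage under $B$, linear in $\eta$, whose squared norm is at most $\sum_j|\eta_j|^2/\beta_j^2$. We let $A$ be the identity on $X_1$ and omit this summand from now on.

\emph{Step 2: The operator.} Put $\ell_j=\beta_j^2/(1+\sum_{i\le j}\beta_i^2)\in(0,1)$. By the Abel--Dini theorem,
\begin{equation}\label{eq:dini}
 \sum_j\ell_j=\infty\qquad\text{and}\qquad\sum_j\ell_j^2/\beta_j^2<\infty.
\end{equation}
The first relation allows us to choose $\nu_j\in\R$ such that every real number lies in infinitely many of the intervals $[\nu_j-\ell_j,\nu_j+\ell_j]$. Let $\xi_1=0$ and $\xi_{j+1}=\xi_j+1/\ell_j$, and define the orthonormal functions
\[
 \chi_j(\xi)=\ell_j^{1/2}e^{-i\nu_j(\xi-\xi_j)}\mathbf 1_{[\xi_j,\xi_{j+1})}(\xi).
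\]
For $x=(z,\eta)$, the equation $\dot x=-Ax$ is defined to be
\begin{equation}\label{eq:line}
 \partial_tz=-\partial_\xi z-\sum_j\ell_j\eta_j\chi_j,\qquad z(t,0)=0,\qquad
 \dot\eta_j=(i\nu_j-\ell_j)\eta_j+\ell_j\int_0^\infty z\overline{\chi_j}\dd\xi.
\end{equation}
Thus $-A$ is the direct sum of the right shift generator and a diagonal generator of contractions, plus a bounded skew-adjoint coupling. Hence $A$ is maximal monotone.

\emph{Step 3: The open loop is stable.} By density, it suffices to consider $z(0,\cdot)\in C_c^\infty(0,\infty)$ and finitely supported $\eta(0)$. The solution is then classical. Put $\psi_j(t)=z(t,\xi_j)$. The energy of the $j$th cell satisfies
\[
 \ddt\Big(\int_{\xi_j}^{\xi_{j+1}}|z|^2\dd\xi+|\eta_j|^2\Big)=|\psi_j|^2-|\psi_{j+1}|^2-2\ell_j|\eta_j|^2.
\]
Since $\psi_1=0$, induction shows that all $\psi_j$ and $\eta_j$ belong to $L^2(0,\infty)$. As $\dot\eta_j$ is bounded, $\eta_j(t)\to0$. Integrating the first equation of \eqref{eq:line} along characteristics then gives $z(t,\cdot)\to0$ uniformly on bounded intervals.

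Let $j$ be so large that the cells with indices $\ge j$ are initially at rest. The derivative of their total energy is at most $|\psi_j|^2$. Consequently,
\begin{equation}\label{eq:flux}
 \lim_{t\to\infty}\|x(t)\|^2\le\|\psi_j\|_{L^2}^2.
\end{equation}
Extend $\psi_j$ and $\eta_j$ by zero to negative times. On the $j$th cell,
\[
 z(t,\xi)=\psi_j(t-\xi+\xi_j)-\ell_j\int_{\xi_j}^\xi\eta_j(t-\xi+\xi')\chi_j(\xi')\dd\xi'.
\]
We take Fourier transforms in $t$, with kernel $e^{-i\nu t}$, and set
\[
 \delta=\frac{\nu-\nu_j}{\ell_j},\qquad m_1=\int_0^1e^{-i\delta\sigma}\dd\sigma,\qquad m_2=\int_0^1\!\!\int_0^\sigma e^{-i\delta(\sigma-\sigma')}\dd\sigma'\dd\sigma.
\]
Inserting the formula for $z$ into the equation for $\eta_j$, and evaluating it at $\xi_{j+1}$, gives
\[
 (1+i\delta+m_2)\,\ell_j^{1/2}\hat\eta_j=m_1\hat\psi_j,\qquad|\hat\psi_{j+1}|=\big|e^{-i\delta}\hat\psi_j-m_1\ell_j^{1/2}\hat\eta_j\big|.
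\]
Since $m_1^2=e^{-i\delta}|m_1|^2$ and $2\operatorname{Re}m_2=|m_1|^2$, we find
\[
 |\hat\psi_{j+1}(\nu)|^2=\Big(1-\frac{2|m_1|^2}{|1+i\delta+m_2|^2}\Big)|\hat\psi_j(\nu)|^2.
\]
The factor never exceeds $1$. For $|\delta|\le1$ it is at most $7/8$, because then $|m_1|\ge1/2$ and $|1+i\delta+m_2|\le2$. For each $\nu$, this happens for infinitely many $j$. Dominated convergence gives $\|\psi_j\|_{L^2}\to0$, and \eqref{eq:flux} proves stability.

\emph{Step 4: The closed loop.} Take $z_0\in C_c^\infty(0,\infty)$ with $\|z_0\|_{L^2}=r$, extended by zero, and put $v(t)=(z_0(\cdot-t),0)$. Young's convolution inequality shows that
\begin{equation}\label{eq:young}
 \int_0^\infty\Big|\int_0^\infty z_0(\xi-t)\overline{\chi(\xi)}\dd\xi\Big|^2\dd t\le\|z_0\|_{L^1}^2\|\chi\|_{L^2}^2\qquad\text{for all }\chi\in L^2.
\end{equation}
Since $B^*$ is Hilbert--Schmidt on the first summand, \eqref{eq:young} implies that $B^*v$ is square integrable. The vector $\dot v+Av$ lies in the second summand. Its coordinates are $-\ell_j\int z_0(\xi-t)\overline{\chi_j(\xi)}\dd\xi$, and finitely many of them are nonzero at each time. By Step~1, $\dot v+Av=Bw$, where
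\[
 \int_0^\infty\|w\|^2\dd t\le\|z_0\|_{L^1}^2\sum_j\ell_j^2/\beta_j^2<\infty
\]
by \eqref{eq:young} and \eqref{eq:dini}. Monotonicity of $A$ gives \eqref{eq:approx} with $\rho=0$, and Lemma~\ref{lem:shadow} completes the proof.
\end{proof}

\subsection{Open-loop detectability and the VOVS property}\label{sub:det}
\noindent We can now solve the problem formulated above.

\begin{thm}\label{thm:class}
Let $B\in L(U,X)$. For a class $\mathcal M$ of maximal monotone operators on $X$ that vanish at zero, consider the following statements.
\begin{itemize}
\item[(a)] If $M\in\mathcal M$ and the open loop has the VOVS property, then the closed loop is asymptotically stable for every admissible pair.
\item[(b)] If $M\in\mathcal M$ and the open loop is asymptotically stable, then the closed loop is asymptotically stable for some admissible pair.
\end{itemize}
If $\mathcal M$ consists of all such operators, or of the globally Lipschitz gradients among them, then
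\[
 \text{\rm(a)}\iff\text{\rm(b)}\iff B=0\ \text{ or }\ \operatorname{codim}\ran B<\infty.
\]
If $\mathcal M$ consists of the linear ones, then
\[
 \text{\rm(a)}\iff\text{\rm(b)}\iff B\text{ is Hilbert--Schmidt}\ \text{ or }\ \operatorname{codim}\ran B<\infty.
\]
\end{thm}
\begin{proof}
Clearly, (a) implies (b). By Theorem~\ref{thm:main} and Proposition~\ref{prop:lin}, (b) implies the respective condition on $B$. Statement (a) is trivial for $B=0$, and Proposition~\ref{prop:HS} covers the linear Hilbert--Schmidt case.

It remains to prove (a) when $\ran B$ has finite codimension. This is a LaSalle argument. Here $\ker B^*$ is finite-dimensional, and $B^*$ is bounded below on its orthogonal complement. A closed-loop trajectory $x$ is bounded and satisfies $B^*x(t)\to0$. Hence $x(t_n)\to\bar x\in\overline{D(M)}$ along some sequence $t_n\to\infty$. By Lemma~\ref{lem:output}, $x(t_n+s)\to S(s)\bar x$ for each $s\ge0$. So $S(s)\bar x$ has zero output and constant norm $\lim_{t\to\infty}\|x(t)\|$. By the VOVS property, this limit is zero.
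\end{proof}

Finally, we show that uniformity near the origin restores stabilization for every $B$. The passage from local to global rests on the fact that a nonexpansive map is almost affine on segments whose length it almost preserves. This is a standard tool of nonlinear ergodic theory, see \cite{Bruck}.

\begin{prop}\label{prop:uniform}
Suppose that for arbitrarily small $r>0$ there are $\tau,\delta>0$ such that every $x_0\in\overline{D(M)}$ with $\|x_0\|=r$ satisfies
\begin{equation}\label{eq:uniform}
 \|S(\tau)x_0\|\le r-\delta\qquad\text{or}\qquad\max_{0\le s\le\tau}\|B^*S(s)x_0\|\ge\delta.
\end{equation}
Then the closed loop is asymptotically stable for every admissible pair.
\end{prop}
\begin{proof}
For $x\in\overline{D(M)}$ and $\lambda\in[0,1]$, put $p=S(s)(\lambda x)$ and $q=S(s)x$. Then $\|p\|\le\lambda\|x\|$ and $\|p-q\|\le(1-\lambda)\|x\|$. Hence
\begin{equation}\label{eq:affine}
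 \|p-\lambda q\|^2=(1-\lambda)\|p\|^2+\lambda\|p-q\|^2-\lambda(1-\lambda)\|q\|^2\le\lambda(1-\lambda)\big(\|x\|^2-\|q\|^2\big).
\end{equation}
Suppose that a closed-loop trajectory satisfies $\|x(t)\|\downarrow r_\infty>0$. Choose $r\le r_\infty$ and $\tau,\delta$ as in the hypothesis, and let $\lambda_t=r/\|x(t)\|$. Lemma~\ref{lem:output} and \eqref{eq:affine} give
\[
 \max_{0\le s\le\tau}\|S(s)(\lambda_tx(t))-\lambda_tx(t+s)\|\to0\qquad\text{as }t\to\infty.
\]
Since $\lambda_t\|x(t+\tau)\|\to r$ and $B^*x(t)\to0$, the point $x_0=\lambda_tx(t)$ violates \eqref{eq:uniform} for large $t$.
\end{proof}

\begin{cor}\label{cor:exp}
Suppose that there are $L\in L(U,X)$ and $c,\alpha,r_0>0$ such that all mild solutions of $\dot x=-M(x)+LB^*x$ with $\|x(0)\|\le r_0$ satisfy $\|x(t)\|\le ce^{-\alpha t}\|x(0)\|$. Then, for every admissible pair, the closed loop is asymptotically stable and has the VOVS property.
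\end{cor}
\begin{proof}
Choose $\tau>0$ with $ce^{-\alpha\tau}\le1/2$, and let $x$ be such a solution with $x(0)=x_0$ and $\|x_0\|=r\le r_0$. By \eqref{eq:mild},
\[
 \|x(t)-S(t)x_0\|\le\|L\|\int_0^t\big(\|B\|\,\|x(s)-S(s)x_0\|+\|B^*S(s)x_0\|\big)\dd s.
\]
Gronwall's inequality gives $\|S(\tau)x_0\|\le r/2+C\max_{0\le s\le\tau}\|B^*S(s)x_0\|$ with $C$ independent of $x_0$. Thus \eqref{eq:uniform} holds with $\delta=r/(2+2C)$.
\end{proof}

This is the nonlinear implication asked for in \cite[Sec.~3.2]{PGS}. By Theorem~\ref{thm:main}, it becomes false if $c$ may depend on the initial state, even for $L=0$, a scalar input, and a globally Lipschitz gradient $M$.

\section{Examples}\label{sec:ex}
\noindent We apply Theorem~\ref{thm:class} to three types of input operators.

\subsection{Finitely many inputs}
Let $\dim X=\infty$, $U=\R^m$ and $B\neq0$. The open-loop VOVS property suffices for stabilization of every linear monotone plant, but not of every nonlinear one. For $m=1$ and $F=\R$, Theorem~\ref{thm:main} is a statement about convex functions. For every $b\neq0$, there is a convex $\Phi$ with Lipschitz gradient whose gradient trajectories all converge exponentially to its unique minimizer $0$. Yet for every $k>0$, some gradient trajectories of $\Phi+\frac k2\langle b,\cdot\rangle^2$ stay bounded away from this minimizer.

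\subsection{Locally distributed inputs}
Let $B:L^2(\Omega_c)\to L^2(\Omega)$ be extension by zero, as in the heat equation example of \cite{PGS}, where $\Omega_c$ and $\Omega\setminus\Omega_c$ have positive Lebesgue measure. Then $B$ is not compact and its range has infinite codimension. Hence there is a strongly stable linear contraction semigroup on $L^2(\Omega)$, with generator $-A$, such that the semigroup generated by $-A-k\mathbf 1_{\Omega_c}$ is not strongly stable for any $k>0$. The operator $A$ is the abstract one of Proposition~\ref{prop:lin}, and we do not claim that it is a differential operator on $\Omega$.

\subsection{Diagonal input operators}
Let $X=U=\ell^2$ and $B=\operatorname{diag}(j^{-\sigma})$ with $\sigma\ge0$. Then $BB^*$ is injective, so the feedback dissipates energy at every nonzero state. Nevertheless, it preserves asymptotic stability of all linear monotone plants exactly when $\sigma=0$ or $\sigma>1/2$, and of all monotone plants exactly when $\sigma=0$.

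\end{document}
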